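# Perfect Reconstruction with Bounded Noise Gain Using Short FIR Filters in Random Multi-channel Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the synthesis filters of an oversampled filter bank must be for perfect reconstruction (PR) to be stable against noise. The analysis bank has $C$ channels, $D$-fold subsampling, and random complex filters of length $m_h$. Any bank with bounded frequency response becomes admissible after a small random perturbation. For $C\ge D+2$ and any fixed $\varepsilon>0$, we prove that filters of $1+\varepsilon$ times the counting length of Sharif and Bresler achieve PR with an expected noise gain bounded independently of $m_h$. The threshold is asymptotically exact, and so is the range of moments that we bound. The condition on $C$ is also necessary: with $C=D+1$ Gaussian channels, every PR bank of length $O(m_h)$ has gain at least of order $\log m_h$, with high probability. Finally, for $C\ge D+2$, filters of length $m_v$ come within $O(\sqrt{m_h/m_v})$ of the gain of the optimal infinite-length synthesis bank.

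## I. Introduction

### A. Short synthesis filters and the counting length

In many sensing and imaging systems, a signal is observed through $C$ finite impulse response (FIR) channels, each subsampled by a factor $D<C$. The channels form the analysis side of a filter bank (FB), and the designer chooses only the synthesis side. Short synthesis filters are cheap to run and to estimate, and they confine the effect of a corrupted sample.

Sharif and Bresler [1] asked how short these filters can be if they must achieve perfect reconstruction (PR). For analysis length $m_h$, comparing equations with unknowns gives the *counting length*

$$m_v^{\rm C}=D\left\lceil\frac{m_h-D}{C-D}\right\rceil .$$

For $C\ge2D$, they placed the generic minimum length between two bounds that enclose $m_v^{\rm C}$, and they conjectured that it equals $m_v^{\rm C}$. Earlier work treated the case $D=1$ [2], [3] and FIR invertibility with no constraint on length [4]. Generic full rank of the underlying block Sylvester matrices has since been established in the theory of minimal bases [5].

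### B. Motivation for bounded noise gain

These results concern rank. They do not say whether a short synthesis bank can be used in the presence of noise. The least noise gain is attained by the dual-frame bank [6], which in general has infinite length, and the case for short filters depends on what is lost relative to it.

There is reason to expect a large loss. Long channels have clusters of nearly common zeros, and experiments show that these give exact inverse filters a high energy [7], [8]. Lengthening the inverse filters is observed to help [9]. To our knowledge, no theorem says how much extra length is enough.

### C. Present Work

We fix $C$ and $D$, draw the analysis bank at random, and address two questions.

**[Q.1]** *Stable synthesis:* For which synthesis lengths can PR be achieved with a noise gain that stays bounded as $m_h$ grows?

**[Q.2]** *Cost of finite length:* How far is the best FIR bank of a given length from the dual-frame bank?

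The available estimates do not answer either question. The Bézout and Sylvester bounds of Fricain et al. [10] have constants that depend on the degrees. Approximation theorems for the dual frame [11] assume a lower frame bound and give approximate PR. The results on random Toeplitz matrices in [12], [13] concern a single block, and those on block Hankel matrices in [14] let the number of blocks grow. In our problem the number of blocks is fixed, so a matrix of order $m_h$ contains only $O(m_h)$ random variables.

We show that for $C\ge D+2$, the answer to Q.1 is asymptotically the counting length itself. Stability therefore costs an arbitrarily small fraction of extra taps. For $C=D+1$, no constant multiple of $m_h$ is enough. We answer Q.2 with a rate that is uniform in $m_h$.

The proof plays covering numbers against small-ball probabilities, as is usual for random matrices [15]. The main new ingredient counts signals according to the singular values of their Hankel matrices, with the sharp exponent (Lemma 3). It is an analytic counterpart of the Berlekamp–Massey recursion [16] and of the enumeration of Hankel matrices over finite fields [17]. We pass from narrow-band to arbitrary signals by repeated smoothing on shrinking windows, a device familiar from the construction of cutoff functions [18, Sec. 1.3].

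Section II fixes the model. Sections III and IV give the sufficient and the necessary conditions, Section V answers Q.2, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notations and Setup

We write $m=m_h$ and $\mathrm j=\sqrt{-1}$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. For a function $F$ on the unit circle, $\|F\|_p$ is the $L^p$ norm of its Frobenius norm. Integrals over the circle use normalized measure.

**Definition.** A *random bank* with parameter $L$ has taps

$$h_i[k]=h_i^\circ[k]+m^{-1/2}w_i[k],\qquad 1\le i\le C,\quad 0\le k<m .$$

The filters $h_i^\circ$ are deterministic, with frequency responses bounded by $L$. The real and imaginary parts of all the $w_i[k]$ are independent. Each such part $w$ has mean zero, a density bounded by $L$, and $\mathbb E e^{w^2/L^2}\le2$.

The *Gaussian bank* is the case where $h^\circ=0$, the $w_i[k]$ are standard circular Gaussians, and $D$ divides $m$.

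Since $L$ may be large, the model includes perturbations of any fixed small energy. The letters $K$ and $c$ denote positive constants that may change from line to line. They depend on fixed parameters such as $C,D,L,\varepsilon,p$, and never on $m$ or on a frequency.

### B. PR in Polyphase Domain

After reversing time, the analysis outputs are

$$y_i[t]=\sum_{k=0}^{m-1}h_i[k]\,x[Dt+k].$$

Synthesis filters $v_i$ of length $m_v$ achieve PR with delay $n_0$ exactly when, for every $x$,

$$\sum_{i,t}v_i[Dt+d]\,y_i[t]=x[n_0-d],\qquad d=0,\dots,D-1.\tag{1}$$

Put $A_{i,d}(z)=\sum_t h_i[Dt+d]z^t$ and $V_{d,i}(z)=\sum_t v_i[Dt+d]z^t$. Then (1) reads

$$V(z)A(z)=\Pi(z),\tag{2}$$

where $\Pi$ is a permutation matrix whose ones are replaced by powers $z^{n_0/D+O(1)}$.

The *noise gain* is the average output variance caused by unit white noise in the channels. It equals $D^{-1}\sum_i\|v_i\|_2^2=D^{-1}\|V\|_2^2$. Let $G(m_v,n_0)$ be its minimum over all PR banks, with $G=\infty$ if there is none. The dual-frame gain is $G_\infty=D^{-1}\|A^\dagger\|_2^2$. Every solution of (2) satisfies

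$$\|V\|_2^2=\|A^\dagger\|_2^2+\|\Pi^{-1}V-A^\dagger\|_2^2,\tag{3}$$

because $(\Pi^{-1}V-A^\dagger)A=0$. For the Gaussian bank, the mean of the inverse Wishart law gives $\mathbb EG_\infty=D/(C-D)$.

### C. Known results

**Theorem 1.** The following statements hold with an absolute constant $K$.

(a) (Rudelson and Vershynin [19]) Suppose a real random vector has independent coordinates with densities at most $L$. Then its orthogonal projection onto any $k$-dimensional subspace has density at most $(KL)^k$.

(b) (Warren [20]; Pollack and Roy [21]) A family of $s\ge k$ real polynomials of degree at most $n$ in $k$ variables realizes at most $(Kns/k)^k$ sign vectors in $\{-,0,+\}^s$.

(c) (Coppersmith and Rivlin [22]) A polynomial of degree $R\le n/2$ that is bounded by $1$ on $\{0,\dots,n\}$ is bounded by $Ke^{KR^2/n}$ on $[0,n]$.

(d) (Jackson; see [23, Ch. 4]) If $f\in C^q[-1,1]$ and $n\ge2q$, then $f$ is within $K(\pi/n)^q\|f^{(q)}\|_\infty$ of a polynomial of degree at most $n$, in the uniform norm.

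## III. Synthesis Length for Bounded Noise Gain: Sufficient Condition

### A. Statement of the result

The following is our main result.

**Proposition 1 (stable synthesis).** Let $C\ge D+2$, $0<\varepsilon\le\frac12$ and $2\le p<2(C-D)$. There are $K$ and $m_0$, depending only on $C,D,L,\varepsilon,p$, with the following property. Consider any random bank with $m_h\ge m_0$, and let

$$m_v\ge(1+\varepsilon)\,m_v^{\rm C},\qquad \varepsilon m_h\le n_0\le m_h+m_v-\varepsilon m_h .$$

Then almost surely there is a PR synthesis bank of length $m_v$ and delay $n_0$, and it can be chosen so that $\mathbb E\|V\|_p^p\le K$. In particular,

$$\mathbb E\,G(m_v,n_0)^{p/2}\le K .$$

Some restriction on the delay is needed. For example, with $D=1$ and $n_0=0$, the gain is at least $1/\sum_i|h_i[0]|^2$, which is of order $m$ for the Gaussian bank.

We deduce Proposition 1 from an estimate for narrow-band signals. A *window* consists of $b$ consecutive output times, say $0\le t<b$. Its outputs involve $N=D(b-1)+m$ input samples, through the block Hankel matrix

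$$X(x)=\big(x[Dt+k]\big)_{0\le t<b,\ 0\le k<m}.$$

Let $\mathcal P_R$ be the space of $x\in\mathbb C^N$ for which each phase $t\mapsto x[Dt+d]$ is a polynomial of degree less than $R$. For a frequency $\omega$, put $h_i^\omega[k]=e^{\mathrm j\omega k}h_i[k]$ and

$$\rho(x)=\max_i\,b^{-1/2}\|X(x)h_i^\omega\|_2,\qquad \Lambda_R(\omega)=\sup_{0\ne x\in\mathcal P_R}\frac{\|x\|_\infty}{\rho(x)} .$$

Thus $\Lambda_R(\omega)$ measures how well a slowly varying signal on the carrier $\omega$ can hide from all the channels.

**Proposition 2 (narrow-band estimate).** Let $1\le p<2(C-D)$ and

$$\tfrac32\le m/b\le C-D-\varepsilon/4.\tag{4}$$

For all sufficiently large $m$, and uniformly in $\omega$ and $R\ge1$,

$$\big(\mathbb E\,\Lambda_R(\omega)^p\big)^{1/p}\le K\exp(R^{0.9}).$$

### B. Proof of the narrow-band proposition

Put $s_l(x)=\sigma_l(X(x))/\sqrt{bm}$. Define

$$r_u(x)=\#\{l:s_l(x)>e^u\},\qquad \mu_u(x)=\sum_l(\log s_l(x)-u)_+=\int_u^\infty r_v(x)\,dv .$$

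A signal with $\mu_0(x)=\mu$ hides from all channels with probability at most about $e^{-2C\mu}$. We will see that there are at most about $e^{2(D+m/b)\mu}$ distinguishable signals of this kind. The inequality $D+m/b<C$ is the counting condition. Four lemmas make this comparison precise.

Write $\|x\|_*=\|x\|_\infty+m\max_n|x[n+D]-x[n]|$.

**Lemma 1.** Assume (4).

(a) There is a random variable $Z=Z(\omega)\ge1$ with $\mathbb P(Z>t)\le Ke^{-ct^2}$ such that $\rho(x)\le Z\|x\|_*$ for all $x$.

(b) There is $c_0>0$ such that $\mathbb P(\rho(x)\le c_0e^u)\le e^{-2C\mu_u(x)}$ for every fixed $x$ and $u$.

The second lemma replaces a signal in $\mathcal P_R$ by a subsampled copy whose size is bounded in terms of $R$ alone.

**Lemma 2.** Assume (4), and let $R\le N$ be sufficiently large. There are integers $\tilde b,\tilde m$ with

$$cR\le\tilde b\le KR^{3/2},\qquad 1\le\tilde m/\tilde b\le C-D-\varepsilon/8,$$

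and a linear map $x\mapsto\tilde x$ from $\mathcal P_R$ to $\mathbb C^{\tilde N}$, where $\tilde N=D(\tilde b-1)+\tilde m$, such that

$$\|\tilde x\|_\infty\le\|x\|_\infty\le\|x\|_*\le e^{K\sqrt R}\|\tilde x\|_\infty,\qquad \sigma_l(X(\tilde x))\le R^Ks_l(x).$$

Here $X(\tilde x)$ has size $\tilde b\times\tilde m$.

The next two lemmas are deterministic. We will apply them with $\tilde b,\tilde m,\tilde N$ in place of $b,m,N$.

**Lemma 3.** Let $1\le m/b\le C-D-\varepsilon/8$ and $\kappa=C-\varepsilon/16$. For $a\ge2$,

$$\sum_{x\in\mathbb Z[\mathrm j]^N,\ \|x\|_\infty\le a}\det\big(I+X(x)X(x)^{\rm H}\big)^{-\kappa}\le K^Na^K .$$

Let $\mathcal W_r\subset\mathbb C^N$ be the set of sequences that satisfy some recurrence $x[n+Dr]=\sum_{l<r}c_lx[n+Dl]$. Put $\mathcal W_0=\{0\}$.

**Lemma 4.** Let $1\le m/b\le C$, with $b$ sufficiently large, and let $0\le r\le cb$.

(a) If $\sigma_{r+1}(X(x))\le\delta$, then the $\ell^\infty$ distance from $x$ to $\mathcal W_r$ is at most $N^{Kr}\delta$.

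(b) For $a\ge\delta$, the part of $\mathcal W_r$ in any $\ell^\infty$ ball of radius $a$ meets at most $(KN^2a/\delta)^{2(D+1)r}$ cubes of a grid of mesh $\delta$ in $\mathbb R^{2N}$.

Fix a small $\eta>0$. We show that for some $R_0$, and for all $R_0\le R\le N$ and $T\ge R^{0.9}$,

$$\mathbb P(\Lambda_R>e^T)\le\exp\big(-(2(C-D)-K_0\eta)T\big).\tag{5}$$

The constant $K_0$ may change between lines but depends only on $C$ and $D$. Integrating (5) proves the proposition for these $R$. The other values follow because $\Lambda_R$ is nondecreasing in $R$ and is constant for $R\ge N$.

If $\Lambda_R>e^T$, there is an $x\in\mathcal P_R$ with $\|x\|_\infty=e^T$ and $\rho(x)\le1$. Call it a *witness*. By Lemma 1(a), we may restrict attention to the event $Z\le T$.

Put $E=K(\sqrt R+\log T)$. If this $K$ is large, Lemmas 1 and 2 give $c_0e^E\ge2$ and, on $\mathcal P_R$,

$$\|x\|_\infty\le e^E\|\tilde x\|_\infty,\qquad \sigma_l(X(\tilde x))\le e^Es_l(x),\qquad \rho(x)\le\tfrac12c_0e^E\|\tilde x\|_\infty .\tag{6}$$

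A *cell of level* $u\ge0$ is a deterministic subset of $\mathcal P_R$ whose image under $x\mapsto\tilde x$ has $\ell^\infty$ diameter at most $e^u$. It is *hit* if $Z\le T$ and it contains an $x$ with $\rho(x)\le1$. In that case every member $x_0$ has $\rho(x_0)\le c_0e^{u+E}$, by (6). Hence, for every member $x_0$,

$$\mathbb P(\text{the cell is hit})\le\exp\big(-2C\mu_{u+E}(x_0)\big).\tag{7}$$

Let $M=T+R^{3/2}\log T$ and $\mu^*=\lceil K_1M\rceil$, where $K_1$ is chosen below.

**Case 1: witnesses with $\mu_0(x)\ge\mu^*$.** Fix an integer $\mu\ge\mu^*$. Consider the $x\in\mathcal P_R$ with $\|x\|_\infty=e^T$ and $\mu\le\mu_0(x)<\mu+1$. Group them into cells of level $1$ by rounding $\tilde x$ to a lattice point $x'\in\mathbb Z[\mathrm j]^{\tilde N}$.

We have $\sigma_l(X(x'))\le e^Es_l(x)+\tilde N$. Also $X(x)$ has rank at most $R$, because its columns are polynomials in $t$. Therefore

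$$\log\det\big(I+X(x')X(x')^{\rm H}\big)\le2\mu+K(RE+\tilde N\log\tilde N)\le2\mu+KM .$$

By Lemma 3, there are at most $e^{2\kappa\mu+KM}$ cells. Each member has $\mu_{1+E}\ge\mu-R(1+E)\ge\mu-KM$. By (7), the probability that some cell is hit is at most $e^{-2(C-\kappa)\mu+KM}$. For large $K_1$, the sum over $\mu\ge\mu^*$ is at most $e^{-2CT}$.

**Case 2: witnesses with $\mu_0(x)<\mu^*$.** Put $\Delta=T^{0.8}$ and $u_k=\eta T+k\Delta$. Let $k^*$ be the first index with $u_{k^*}\ge T$.

Consider any $x\in\mathcal P_R$ with $\|x\|_\infty=e^T$ and $\mu_0(x)<\mu^*$. For large $R_0$, its ranks $n_k=r_{u_k}(x)$ satisfy

$$n_k\le\frac{\mu^*}{\eta T}\le R^{2/3}\le T^{3/4}.$$

Thus $E+Kn_k\log\tilde N=o(\Delta)$. By (6) and Lemma 4(a),

$$\operatorname{dist}(\tilde x,\mathcal W_{n_k})<\tfrac14e^{u_{k+1}}\qquad(0\le k<k^*).\tag{8}$$

Next we choose a level at which $\mu_u$ varies slowly. By (6), $s_1(x)\ge e^{T-2E}$. So on the interval $\eta T\le u\le2\eta T$, we have $(1-3\eta)T+1\le\mu_u(x)\le T^2$. This interval contains about $\eta T^{0.2}$ of the levels $u_k$. Hence there is an index $g$ with

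$$u_{g+4}\le2\eta T,\qquad \mu_{u_{g+4}}(x)\ge(1-\eta)\mu_{u_g}(x).$$

Put $\mu=\lfloor\mu_{u_{g+4}}(x)\rfloor$, so that $\mu\ge(1-3\eta)T$. Call $(g,\mu,n_0,\dots,n_{k^*-1})$ the *type* of $x$. There are $e^{o(T)}$ types.

Fix a type. Let $\mathcal K$ consist of all $\lambda x$, where $x$ has this type and $\frac12\le|\lambda|\le1$. Since $\mathcal W_r$ is a cone, (8) holds throughout $\mathcal K$.

The set $\mathcal K$ is a cell of level $u_{k^*+1}$. We refine it for $k=k^*-1,\dots,g+1$ in turn. Given a cell of level $u_{k+2}$, approximate each member as in (8). Group the members by the cube of mesh $\frac14e^{u_{k+1}}$ that contains the approximation. By Lemma 4(b), this produces at most $e^{2(D+1)(1+\eta)\Delta n_k}$ cells of level $u_{k+1}$. Moreover,

$$\Delta\sum_{k>g}n_k\le\mu_{u_g}(x)\le\frac{\mu+1}{1-\eta}.$$

We thus end with at most $e^{(2(D+1)+K_0\eta)\mu}$ cells of level $u_{g+2}$.

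Every member of $\mathcal K$ has $\mu_{u_{g+2}+E}\ge\mu$, because $E+\log2\le2\Delta$. By (7), the expected number of cells that are hit is at most

$$e^{-(2(C-D-1)-K_0\eta)T}.$$

Here we use $C\ge D+2$, and take $\eta$ small.

Now suppose that a witness $x$ has this type. Every cell that contains one of its multiples $\lambda x\in\mathcal K$ is hit. As $\lambda$ varies, the largest coordinate of $\lambda\tilde x$ sweeps out an area of at least $e^{2(T-E)}$. One cell accounts for an area of at most $\pi e^{4\eta T}$. So at least $e^{(2-5\eta)T}$ cells are hit.

Markov's inequality bounds the probability of such a witness by $e^{-(2(C-D)-K_0\eta)T}$. Summing over the types and adding Case 1 gives (5). $\square$

### C. Proof of the stable-synthesis proposition

Fix a phase $d$ in (1), and put $\tau=n_0-d$ and

$$b=\lceil(1+\varepsilon/2)m/(C-D)\rceil .$$

For large $m$, we have $b\le\lfloor m_v/D\rfloor$. Among the first $\lfloor m_v/D\rfloor$ output times we can therefore choose a window $W$ of length $b$ whose input interval contains $\tau$, at distance at least $\varepsilon m/4$ from both ends. We will recover $x[\tau]$ from the outputs on $W$.

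For a sequence $\phi$, write $(\phi\circ x)[n]=\sum_s\phi[s]x[n-Ds]$, and let $\hat\phi$ be its Fourier transform. Applying $\phi\circ{}$ to the input convolves each analysis output with $\phi$.

**Lemma 5.** Let $R\le4Dm$ be sufficiently large. There are an integer $g\le KmR^{-0.05}$ and a probability vector $\phi$ on $\{-g,\dots,g\}$, with $\|\hat\phi\|_1\le R/m$, such that the following holds. Take a window of length at most $m$, and let $x$ be defined on the input interval of that window enlarged by $g$ output times at each end. Then, on the original interval, $\phi\circ x$ is within $\exp(-R^{0.95})\|x\|_\infty$ of $\mathcal P_R$ in the norm $\|\cdot\|_*$.

*Step 1: nested windows.* Let $R_k=2^k$ for $k_0\le k\le k_1$, where $k_1$ is the first index with $R_{k_1}\ge N$. Let $g_k$ and $\phi_k$ be given by Lemma 5. Choose the constant $k_0$ so large that $\sum_kg_k\le\varepsilon m/(16CD)$.

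Put $W_{k_1}=W$, and obtain $W_k$ from $W_{k+1}$ by deleting $g_k$ times at each end. All these windows satisfy (4). Let $\Lambda^{(k)}$ denote $\Lambda_{R_k}$ for the window $W_k$.

Given an input $x$ and a frequency $\omega$, define

$$x_{k_1}[n]=e^{-\mathrm j\omega n}x[n],\qquad x_k=\phi_k\circ x_{k+1}.$$

Let $a_k=\|x_k\|_\infty$ and $B_k=\rho(x_k)$, both computed on $W_k$. Approximate $x_k$ by Lemma 5, and apply Lemma 1(a) to the error. This gives

$$a_k\le\Lambda^{(k)}B_k+\theta_ka_{k+1},\qquad \theta_k=\min\Big\{1,\ (1+Z\Lambda^{(k)})e^{-R_k^{0.95}}\Big\}.$$

The truncation at $1$ is permitted because $a_k\le a_{k+1}$.

At the last scale $\mathcal P_{R_{k_1}}$ contains every signal, so $a_{k_1}\le\Lambda^{(k_1)}B_{k_1}$. Iterating, and setting $\theta_{k_0-1}=1$, we obtain

$$a_{k_0}\le\sum_k\theta_{k-1}\Lambda^{(k)}B_k.\tag{9}$$

*Step 2: integration over frequency.* Let $\psi_k=\phi_k*\cdots*\phi_{k_1-1}$, with $\psi_{k_1}$ the unit pulse. Then $\|\hat\psi_k\|_1\le R_k/m$ for every $k$.

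The probability vector $\psi_{k_0}$ has at most $m$ nonzero entries, so $\psi_{k_0}[s_0]\ge1/m$ for some $s_0$. By our choice of margins, $\tau+Ds_0$ lies in the input interval of $W_{k_0}$. Since

$$\int e^{\mathrm j\omega\tau}x_{k_0}[\tau+Ds_0]\,d\omega=\psi_{k_0}[s_0]\,x[\tau],$$

we have $|x[\tau]|\le m\int a_{k_0}\,d\omega$.

Let $Y(\xi)=\sum_ty[t]e^{-\mathrm j\xi t}$ be any vector trigonometric polynomial whose coefficients on $W$ are the analysis outputs of $x$. The outputs of $h^\omega$ on $x_k$ are obtained by convolving $e^{-\mathrm j\omega Dt}y[t]$ with $\psi_k$. Hence

$$B_k(\omega)\le\int|\hat\psi_k(\xi)|\,\|Y(\xi+D\omega)\|\,d\xi .$$

With $1/p+1/p'=1$, Minkowski's inequality gives $\|B_k\|_{p'}\le(R_k/m)\|Y\|_{p'}$. By (9) and Hölder's inequality,

$$|x[\tau]|\le\Gamma\,\|Y\|_{p'},\qquad \Gamma=\sum_kR_k\,\big\|\theta_{k-1}\Lambda^{(k)}\big\|_p,\tag{10}$$

where the norms in $\Gamma$ are taken in $\omega$.

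*Step 3: moments of $\Gamma$.* Choose $p<p_1<2(C-D)$, and put $1/s=1/p-1/p_1$. Proposition 2, Lemma 1(a) and the Cauchy–Schwarz inequality give, for each $\omega$,

$$\mathbb E\,\theta_k^s\le\mathbb E\,\theta_k\le K\exp\big(R_k^{0.9}-R_k^{0.95}\big).$$

Apply Hölder's inequality with exponents $s$ and $p_1$, and use Proposition 2 again. We obtain

$$(\mathbb E\,\Gamma^p)^{1/p}\le K\sum_kR_k\exp\big(KR_k^{0.9}-cR_k^{0.95}\big)\le K .$$

In particular, $\Gamma$ is finite almost surely.

*Step 4: the synthesis filters.* By (10), the map $Y\mapsto x[\tau]$ is a well-defined linear functional of norm at most $\Gamma$ on a subspace of $L^{p'}$. The Hahn–Banach theorem represents it as

$$x[\tau]=\int V_d(e^{\mathrm j\xi})Y(\xi)\,d\xi,\qquad \|V_d\|_p\le\Gamma .$$

The functional vanishes on every $Y$ whose coefficients on $W$ are zero. Hence the coefficients of $V_d$ are supported on $W$, and they solve (1) for the phase $d$.

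To obtain a measurable choice, take the unique solution of least $L^p$ norm. Collecting the $D$ rows $V_d$ proves the proposition. $\square$

## IV. Synthesis Length for Bounded Noise Gain: Necessary Conditions

### A. Statement of the result

The length, the range of moments and the number of channels in Proposition 1 are all sharp.

**Proposition 3.** Let $C>D$ and $m_h\ge2D$.

(i) If $m_v\le m_v^{\rm C}-D$, then a random bank almost surely has no PR synthesis bank of length $m_v$, for any delay.

(ii) For the Gaussian bank, $\mathbb E\,G(m_v,n_0)^{C-D}=\infty$ for all finite $m_v$ and all $n_0$.

(iii) For the Gaussian bank with $C=D+1$ and any fixed $\beta$, there is $c>0$ such that, as $m_h\to\infty$,

$$\mathbb P\Big(\min_{m_v\le\beta m_h,\ n_0}G(m_v,n_0)\ge c\log m_h\Big)\to1 .$$

Part (i) is an elementary complement to [1], [5], included to locate the threshold. In part (iii), the dual-frame gain has mean $D$. The divergence is therefore caused by the length constraint alone.

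### B. Proof of the necessary conditions

*Part (i).* Put $b=\lceil m_v/D\rceil$. The hypothesis gives $Cb<N$. Consider the map $v\mapsto vA$ on rows of polynomials of degree less than $b$. Its target has dimension $N$ and is a direct sum of $D$ spaces of polynomials of bounded degree.

Regard all these polynomials as binary forms. The group $SL_2(\mathbb C)$ acts irreducibly on each summand, and multiplication commutes with the action.

A fixed vector lies in the range either for almost every $A$ or for almost no $A$, since the relevant ranks are constant outside a proper algebraic set. The vectors of the first kind form an invariant subspace. If PR had positive probability for some delay, then by (2) this subspace would contain a nonzero vector of each summand. It would then be the whole target, contradicting $Cb<N$.

*Parts (ii) and (iii).* Put $a=m/D$ and

$$\varsigma(\omega)=\min_{|\zeta|\le1}\sigma_D\big(A(e^{\mathrm j\omega+\zeta/a})\big).$$

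The law of $\varsigma(\omega)$ does not depend on $\omega$. The following lemma describes the nearly common zeros of the channels.

**Lemma 6.** For the Gaussian bank with $m\ge2D$, we have $\mathbb P(\varsigma(0)\le\delta)\ge c\,\delta^{2(C-D)}$ for $0<\delta\le1$.

Let $F$ be a matrix polynomial of degree at most $\beta m$. The sub-mean-value inequality on the disc $|\zeta|\le2$, followed by Parseval's identity, gives

$$\int\sup_{|\zeta|\le1}\big\|F(e^{\mathrm j\omega+\zeta/a})\big\|^2\,d\omega\le K_\beta\|F\|_2^2.\tag{11}$$

Suppose that $m_v\le\beta m$ and that (2) holds. The exponents in $\Pi$ are then $O(m)$. So at the points in (11), we have $\|V(z)\|\ge c/\sigma_D(A(z))$.

For fixed $m$ and $m_v$, this gives $G\ge c'\varsigma(0)^{-2}$, with $c'$ depending on those lengths. Lemma 6 then proves (ii).

For (iii), inequality (11) shows that for every delay,

$$G\ge c\,\Phi,\qquad \Phi=\int\min\{\varsigma(\omega)^{-2},m^{1/4}\}\,d\omega .$$

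Lemma 6 with $C-D=1$ gives $\mathbb E\Phi\ge c\log m$.

The function $s\mapsto\min\{s^{-2},m^{1/4}\}$ is $2m^{3/8}$-Lipschitz. Apply (11) to the difference of two analysis matrices. It follows that $\Phi$ is $Km^{3/8}$-Lipschitz in $h$, and hence $Km^{-1/8}$-Lipschitz in $w$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi\le Km^{-1/4}$, which proves (iii). $\square$

## V. The Gap to the Dual-Frame Bank

We now answer Q.2. The proof uses Proposition 1 with $p>2$.

**Proposition 4.** Let $C\ge D+2$. There is $K=K(C,D,L)$ such that, for every random bank with $m_h\ge K$ and every $m_v\ge Km_h$,

$$0\le\mathbb E\big[G(m_v,\lfloor m_v/2\rfloor)-G_\infty\big]\le K\sqrt{m_h/m_v}.$$

*Proof.* In this proof, $L^s$ norms are taken over both frequency and the random bank.

Apply Proposition 1 with length $2Dm$ and delay $m$, and multiply the result by $\Pi^{-1}$. This gives a Laurent polynomial $V_0$ with $V_0A=I$, with exponents bounded by $Km$, and with $\|V_0\|_{3.8}\le K$. All moments of $A$ are bounded, so $\|I-AV_0\|_{18/5}\le K$.

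Let $U$ be the Fejér mean of $A^\dagger$ of order $n=\lfloor m_v/(4D)\rfloor$. Following the usual parametrization of left inverses [6], put

$$V_1=U+(I-UA)V_0 .$$

Then $V_1A=I$, and the exponents of $V_1$ are bounded by $n+Km$. If $m_v/m$ is large, $\Pi V_1$ is therefore a PR bank of length $m_v$ and delay $\lfloor m_v/2\rfloor$. Also,

$$V_1-A^\dagger=(U-A^\dagger)(I-AV_0).$$

Since $\frac29+\frac5{18}=\frac12$, equation (3) shows that it suffices to prove

$$\|U-A^\dagger\|_{9/2}\le K(m/n)^{1/4}.\tag{12}$$

At each frequency, the columns of $A$ are independent. By Theorem 1(a), the distance from one column to the span of the others is at most $\delta$ with probability at most $K\delta^{2(C-D+1)}$. Hence $A^\dagger$ has bounded moments of every order less than $6$.

Let $A_1,A_2$ be the values of $A$ at two frequencies that differ by $\xi$. Every moment norm of $A_1-A_2$ is at most $Km|\xi|$. This follows from Bernstein's inequality for the deterministic part and from the sub-Gaussian assumption for the random part.

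Put $Q=\max_l\|A_l^\dagger\|$. Wedin's perturbation bound [24] and the triangle inequality give

$$\|A_1^\dagger-A_2^\dagger\|\le K\min\{Q,\ Q^2\|A_1-A_2\|\}\le KQ^{5/4}\|A_1-A_2\|^{1/4}.$$

Because $\frac54\cdot\frac92<6$, the $L^{9/2}$ norm of this difference is at most $K(m|\xi|)^{1/4}$. Integrating against the Fejér kernel gives (12). $\square$

## VI. Summary and Conclusions

For random analysis banks with $C\ge D+2$, the threshold for PR with bounded noise gain agrees asymptotically with the counting length. A sufficiently large fixed multiple of the analysis length brings the expected gain within any prescribed tolerance of the dual-frame optimum. For the Gaussian bank with $C=D+1$, both conclusions fail.

The results have three limits. First, our constants are far from optimal, and we do not determine how the gain grows as $\varepsilon\to0$. Second, the model requires randomness in both the real and the imaginary parts of the taps, so it does not cover real-valued banks. Third, the proofs are one-dimensional, and the corresponding question for images remains to be studied.

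## Appendix: Proofs of Lemmas

### Proof of Lemma 1

(a) By Parseval's identity, the deterministic part of $h_i^\omega$ contributes at most $L\sqrt{N/b}\,\|x\|_\infty\le K\|x\|_\infty$.

For the random part, sum by parts within each phase. Its contribution is at most $DS\|x\|_*$, where

$$S=\max_{i,d,n}\Big|m^{-1/2}\sum_{t\le n}e^{\mathrm j\omega(Dt+d)}w_i[Dt+d]\Big| .$$

Doob's maximal inequality shows that $S$ has a sub-Gaussian tail, uniformly in $m$ and $\omega$. Take $Z=K(1+S)$.

(b) Let $r=r_u(x)$. Project the modulated vector $w_i$ onto the first $r$ right singular vectors of $X(x)$. This is an orthogonal projection onto $2r$ real dimensions, so its density is at most $(KL)^{2r}$ by Theorem 1(a).

The event $\rho(x)\le c_0e^u$ confines this projection to a fixed polydisc with radii $c_0e^u/s_l(x)$. For small $c_0$, that has probability at most $e^{-2\mu_u(x)}$. The $C$ channels are independent, so the bounds multiply. $\square$

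### Proof of Lemma 2

Let $f$ be a polynomial of degree less than $R$, restricted to $n$ consecutive integers. Then

$$\max|f(t+1)-f(t)|\le\frac{KR^2}{n}\max|f|,\qquad \max|f|^2\le\frac{KR^2}{n}\sum_t|f(t)|^2.\tag{13}$$

The first inequality is trivial if $n\le2R^2$. Otherwise, Markov's inequality shows that the supremum of $|f|$ on the real interval is at most twice its maximum on the integers, and a second application bounds the derivative. The second inequality follows from the first, since $|f|$ exceeds half its maximum at $cn/R^2$ or more points. In particular, $\|x\|_*\le KR^2\|x\|_\infty$ on $\mathcal P_R$.

Put $S=\lceil R^{3/2}\rceil$. If $b<2S$, take $\tilde x=x$. All the claims then follow at once. Otherwise, let

$$J=\lfloor b/S\rfloor,\qquad \tilde b=\lfloor b/J\rfloor,\qquad \tilde m=D\lfloor m/(DJ)\rfloor,\qquad \tilde x[Dt+d]=x[DJt+d].$$

Then $S\le\tilde b\le2S$ and $\tilde m/\tilde b=m/b+O(1/S)$.

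In each phase, the retained samples form an equispaced grid of between $S$ and $KS$ points. This grid reaches to within four steps of the end of the interval. Theorem 1(c) bounds the polynomial between the grid points, with a factor $Ke^{KR^2/S}$. Chebyshev's growth bound extends the estimate to the end, with a further factor $e^{KR/\sqrt S}$. This proves the norm inequalities.

Finally, $X(\tilde x)$ is a submatrix of $X(x)$. Every column of $X(x)$, and every phase of each row, is a polynomial of degree less than $R$. By (13), row selection has norm at most $KR\sqrt{\tilde b/b}$ on the column space. Likewise, column selection has norm at most $KR\sqrt{\tilde m/m}$ on the row space. The bound on singular values follows. $\square$

### Proof of Lemma 3

Let $F(t,k)=\det(I+X_{tk}X_{tk}^{\rm H})$, where $X_{tk}$ consists of rows $0,\dots,t$ and columns $0,\dots,k$ of $X(x)$. Put $F=1$ if either index is negative. Define

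$$\gamma(t,k)=\frac{F(t,k)F(t-1,k-1)}{F(t-1,k)F(t,k-1)} .$$

The determinant in the lemma is the product of all the $\gamma(t,k)$.

Write $X_{tk}=\begin{pmatrix}B&f\\ g&\xi\end{pmatrix}$, where $\xi=x[Dt+k]$, and put $P=I+BB^{\rm H}$. Define

$$\alpha=1+f^{\rm H}P^{-1}f,\qquad \beta=1+g(I+B^{\rm H}B)^{-1}g^{\rm H},\qquad \hat\xi=gB^{\rm H}P^{-1}f .$$

Schur complements give

$$F(t-1,k)=\alpha\det P,\qquad F(t,k-1)=\beta\det P,\qquad F(t,k)=\big(\alpha\beta+|\xi-\hat\xi|^2\big)\det P .$$

Consequently,

$$\gamma(t,k)=1+\frac{|\xi-\hat\xi|^2}{s(t,k)},\qquad s(t,k)=\alpha\beta=\prod_{t'<t}\gamma(t',k)\prod_{k'<k}\gamma(t,k')\ge1.\tag{14}$$

Both $\hat\xi$ and $s(t,k)$ depend only on samples of index less than $Dt+k$. With those samples fixed,

$$\sum_{\xi\in\mathbb Z[\mathrm j]}\frac1{s(t,k)\,\gamma(t,k)^2}\le K.\tag{15}$$

Put $\lambda=m/b$ and $\kappa_1=D+\lambda$. Let $\Theta$ be a large constant. For $\theta\in[0,\Theta]$, *mark* the matrix positions $(t,k)$ for which

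$$0\le k+\theta-\lambda t<\kappa_1 .$$

Equivalently, $t=\lfloor(n+\theta)/\kappa_1\rfloor$ with $n=Dt+k$. So each sample is marked at most once. It is marked whenever this $t$ lies in $[\Theta,b-\kappa_1]$. Thus all but $O(\Theta)$ samples are marked.

Sum over the samples from last to first. Use (15) for a marked sample, and the bound $Ka^2$ for an unmarked one. This gives

$$\sum_x\ \prod_{\text{marked}}\frac1{s\gamma^2}\le K^Na^K.\tag{16}$$

By (14), $\prod_{\text{marked}}s\gamma^2=\prod_{t,k}\gamma(t,k)^{\nu_\theta(t,k)}$. The exponent $\nu_\theta$ counts the marked positions below $(t,k)$ in its column and to its right in its row. It has an additional $2$ if $(t,k)$ is itself marked.

Fix $(t,k)$, and split $[0,\Theta]$ into three intervals.

- If $k+\theta-\lambda t<0$, only the row contributes. The count is at most $\#\{k'\in\mathbb Z:0\le k'+\theta-\lambda t<\kappa_1\}$. This is a bounded function of $\theta$ with period $1$ and mean $\kappa_1$.
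- If $k+\theta-\lambda t\ge\kappa_1$, only the column contributes. The count is at most $\#\{t'\in\mathbb Z:0\le k+\theta-\lambda t'<\kappa_1\}$. This has period $\lambda$ and mean $\kappa_1/\lambda\le\kappa_1$.
- The remaining interval has length at most $\kappa_1$, and $\nu_\theta\le K$ on it.

The average of $\nu_\theta(t,k)$ is therefore at most $\kappa_1+K/\Theta$, with this $K$ independent of $\Theta$. For large $\Theta$, it is at most $\kappa$. Since every $\gamma\ge1$, Jensen's inequality gives

$$\prod_{t,k}\gamma(t,k)^{-\kappa}\le\frac1\Theta\int_0^\Theta\prod_{\text{marked}}\frac1{s\gamma^2}\,d\theta .$$

Now sum over $x$ and apply (16). $\square$

### Proof of Lemma 4

Both parts are immediate for $r=0$, so let $r\ge1$.

(a) Let $S$ be the shift by $D$ samples. A polynomial of formal degree $n$ in $S$ shortens a sequence by $Dn$ samples. By hypothesis, there is a subspace $\mathcal U$ of the polynomials of degree less than $b$, of codimension at most $r$, such that

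$$|(f(S)x)[k]|\le\delta\|f\|_2\qquad(f\in\mathcal U,\ 0\le k<m).$$

We first find an approximate recurrence of somewhat higher order. Put $J=2D+2$ and $n=Jr$. Choose integers $0=t_1\le\cdots\le t_J=b-1-n$ with consecutive gaps at most $m/D$. By a dimension count, some nonzero $Q$ of formal degree $n$ has $z^{t_l}Q\in\mathcal U$ for all $l$. The intervals $[Dt_l,Dt_l+m)$ cover the domain of $Q(S)x$.

Normalize $Q$ so that

$$Q=\prod_{l=1}^n(\alpha_lz-\beta_l),\qquad \max(|\alpha_l|,|\beta_l|)=1,$$

allowing $\alpha_l=0$. Then $\|Q(S)x\|_\infty\le2^n\delta$.

We now reduce the order to $r$. Put $\ell=b-1-r$. By avoiding $n$ short arcs, choose $\chi$ on the unit circle with

$$|\beta_l^\ell+\chi\alpha_l^\ell|\ge c/n\qquad\text{for all }l.\tag{17}$$

Choose a nonzero $q$ of formal degree $r$ with $(z^\ell+\chi)q\in\mathcal U$, and normalize it in the same way as $Q$. Define

$$f_0=q(S)x,\qquad f_l=(\alpha_lS-\beta_l)f_{l-1}.$$

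With $\delta'=2^{n+r+1}\delta$, we have $\|f_n\|_\infty\le\delta'$ and $\|(S^\ell+\chi)f_l\|_\infty\le\delta'$ for all $l$. The latter sequences have length $m-Dl$, which is at least $D$ when $r\le cb$.

If $|\alpha_l|=1$, solving the recurrence forward gives

$$\big|f_{l-1}[d+Dt]-(\beta_l/\alpha_l)^tf_{l-1}[d]\big|\le N\|f_l\|_\infty\qquad(0\le d<D).$$

Take $t=\ell$ and use (17) to bound $f_{l-1}[d]$. It follows that

$$\|f_{l-1}\|_\infty\le N^K(\|f_l\|_\infty+\delta').$$

If $|\beta_l|=1$, the same argument runs backward from the last $D$ samples. Downward induction gives $\|q(S)x\|_\infty\le N^{Kr}\delta$.

Each linear factor of $q(S)$ has a right inverse of $\ell^\infty$ norm at most $N$, again by forward or backward substitution. So $x$ is within $N^{Kr}\delta$ of $\ker q(S)$. Since $q(S)$ is onto, its kernel varies continuously with $q$. Perturbing $q$ to have exact degree $r$ shows that this kernel lies in the closure of $\mathcal W_r$.

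(b) The entries of a point of $\mathcal W_r$ are polynomials of degree at most $N$ in its $r$ recurrence coefficients and $Dr$ initial values. These amount to $2(D+1)r$ real variables.

Inside the ball, the cube containing the point is determined by comparing its real coordinates with at most $KNa/\delta$ grid levels in total. Apply Theorem 1(b) to these differences. $\square$

### Proof of Lemma 5

Put $q=\lceil R^{0.95}\rceil$ and $\ell=\lceil K_2m/R\rceil$, where $K_2\ge1$ is a large constant. Let $\varphi$ be the $(q+2)$-fold convolution of the uniform density on $[-\ell/2,\ell/2]$. It is supported in $[-g,g]$, with $g=\lceil(q+2)\ell/2\rceil$.

Since $\ell$ is an integer, the integer translates of $\varphi$ sum to $1$. Hence $\phi=\varphi|_{\mathbb Z}$ is a probability vector. Poisson summation gives

$$\|\hat\phi\|_1\le\frac1{2\pi}\int_{\mathbb R}\Big|\frac{\sin(\ell\xi/2)}{\ell\xi/2}\Big|^2d\xi=\frac1\ell\le\frac Rm .$$

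Each phase of $\phi\circ x$ extends to real $t$ as $f(t)=\sum_s\varphi(t-s)x[Ds+d]$. The derivative $\varphi^{(q)}$ is $\ell^{-q}$ times a $q$-th difference of a triangular density, whose integer translates also sum to $1$. Therefore $|f^{(q)}|\le(2/\ell)^q\|x\|_\infty$.

The interval in question has length between $cm$ and $Km$. After rescaling it to $[-1,1]$, the bound becomes $(KR/K_2)^q\|x\|_\infty$. Apply Theorem 1(d) to $f'$, with degree $R-2$ and $q-1$ derivatives, and integrate the approximation.

This gives an element of $\mathcal P_R$ within $KR(K/K_2)^q\|x\|_\infty$ of $\phi\circ x$ in the norm $\|\cdot\|_*$. The constants $K$ here do not depend on $K_2$. For large $K_2$, the error is at most $e^{-q}\|x\|_\infty$. $\square$

### Proof of Lemma 6

Put $n=C-D+1\ge2$ and $A_\zeta=A(e^{\zeta/a})$. For $|\zeta|\le1$, the entries of $A_\zeta$ are independent circular Gaussians with variance between $c$ and $K$.

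The least singular value is comparable to the least distance from a column to the span of the other columns. This has two consequences. First,

$$c\,\delta^{2n}\le\mathbb P(\sigma_D(A_\zeta)\le\delta)\le K\delta^{2n}.$$

Second, a matrix of independent circular Gaussians with variance $s^2$ and arbitrary means has $\sigma_D\le\delta$ with probability at most $K(\delta/s)^{2n}$.

Given $A_\zeta$, the entries of $A_{\zeta'}$ remain independent. Their conditional variance is

$$\frac1m\min_{\lambda\in\mathbb C}\sum_{t=0}^{a-1}\big|e^{t\zeta'/a}-\lambda e^{t\zeta/a}\big|^2\ge c|\zeta-\zeta'|^2,$$

because $a\ge2$ and $|\zeta-\zeta'|\le2$.

Let $\mathcal A$ be the area of the set $\{|\zeta|\le1:\sigma_D(A_\zeta)\le\delta\}$. Then $\mathbb E\mathcal A\ge c\delta^{2n}$, and

$$\mathbb E\mathcal A^2\le K\delta^{2n}\int_{|\zeta|\le2}\min\{1,(\delta/|\zeta|)^{2n}\}\,d^2\zeta\le K\delta^{2n+2}.$$

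By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal A>0)\ge c\delta^{2n-2}=c\delta^{2(C-D)}$. $\square$
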